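# The Exact Conductance Guarantee of Clustering by PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sweeping a personalized PageRank vector is a standard way to find a cluster in a graph or hypergraph. On graphs, it turns a cluster of conductance $\phi$ into an output of conductance $O(\sqrt{\phi\log n})$, and it has been claimed that the logarithm can be dropped. We prove that this bound cannot be improved at all. We construct simple graphs in which every vertex lies in a cluster of conductance at most $\phi$, while every sweep cut, for every seed and every teleportation parameter, has conductance $\Omega(\min\{1,\sqrt{\phi\log n}\})$. We then determine the cost of removing the logarithm. Suppose that PageRank is applied $j$ times in succession and that the output may have $M$ times the volume of a target cluster of $k$ vertices. The worst-case conductance is then $\Theta(\min\{1,\sqrt{\phi\log k/\min\{j,\log M\}}\})$, whenever $1/\phi$ and $M$ are at most a small power of $k$. The key lemma behind the upper bound also holds for the nonlinear PageRank of hypergraphs.

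## 1 Introduction

Finding a vertex set of small *conductance* is a central problem in network analysis. The benchmark for it is Cheeger's inequality [1]: if a graph has a set of conductance $\phi$, then a sweep over an eigenvector finds a set of conductance $O(\sqrt\phi)$.

On large networks, the eigenvector is often replaced by the *personalized PageRank* (PPR) of a seed vertex. Andersen, Chung, and Lang [2] showed that this yields conductance $O(\sqrt{\phi\log n})$. Takai, Miyauchi, Ikeda, and Yoshida [19] carried the method over to hypergraphs. They stated the stronger guarantee $O(\sqrt\phi)$ for the algorithm that tries all seeds and a grid of teleportation parameters. Even for graphs, this would mean that PPR matches Cheeger's inequality.

In this work, we determine the true guarantee. Our main result is that the logarithm is necessary in full, even if we take the best sweep cut of any volume, from any seed, with any parameter. In particular, there are graphs of conductance $O(1/\log n)$ on which every PPR sweep cut has constant conductance. Hence the guarantee in [19] fails already for graphs.

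The logarithm can be reduced by spending two resources together. One is the number $j$ of *rounds*, where each round uses the previous PPR vector as its seed distribution. The other is the factor $M$ by which the output volume may exceed that of the target. For a target with $k$ vertices and conductance $\phi$, we show that the worst-case conductance of the output is

$$
\Theta\left(\min\left\{1,\ \sqrt{\frac{\phi\log k}{\min\{j,\log M\}}}\right\}\right). \tag{1}
$$

Our main construction couples two random walks. The first moves on an expander, and it leaves a comparable amount of mass at each of $\Theta(\log n)$ scales. The second has sparse cuts, but it divides the mass retained by a cluster among $\Theta(\log n)$ nested subclusters. A sweep that collects one of these subclusters must also collect a comparably large part of the expander, and that part has a large boundary.

Our contributions are as follows.

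- We prove that the bound $O(\sqrt{\phi\log n})$ is tight for PPR (Theorem 8). This separates PPR from the heat kernel by a factor of $\sqrt{\log n}$.
- We show that $\Theta(\log n)$ rounds of PPR are necessary and sufficient to match Cheeger's inequality (Theorems 7 and 8).
- We establish the trade-off (1) for local clustering (Corollary 10). Its dependence on $M$ is optimal for all mixtures of heat kernels (Theorem 5).
- We prove a conductance bound for iterated PPR on hypergraphs of any rank, which replaces the key lemma of [19] (Lemma 3).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 introduces iterated PPR and the graph on which both lower bounds are built. Section 5 states the key lemma. Sections 6 and 7 treat local and global clustering, and Section 8 concludes. The appendices contain the proofs of Lemmas 2 and 3.

## 2 Related Work

Local clustering with conductance guarantees began with Spielman and Teng [18], who built on the work of Lovász and Simonovits [15]. Later methods use PPR [2], the heat kernel [6], or evolving sets [3]. Recent papers have made PPR much faster to compute [7, 13, 21]. For example, Li et al. [13] obtain time almost linear in the target volume, with a conductance bound that still contains the logarithm.

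Oveis Gharan and Trevisan [17] and Kwok and Lau [11] removed the logarithm for evolving sets and random walks by allowing a larger output. For a target $C$, they obtain conductance $O(\sqrt{\phi/\epsilon})$ and volume $O(\mathrm{vol}(C)^{1+\epsilon})$. This corresponds to the case $j\ge\log M$ of the upper bound in (1). Our results show that a single PPR vector admits no such trade-off.

Several limitations of sweeps are known. Guattery and Miller [9] used product graphs to mislead spectral partitioning, and our construction is also based on a product. Zhu, Lattanzi, and Mirrokni [23] sharpened the PPR bound for well-connected clusters, and gave an example showing that the square root is needed in general.

The closest earlier lower bound is due to Chan, Kwok, and Lau [4]. They showed that methods based on random walks can miss the small sparse cuts of a noisy hypercube. Their result concerns outputs of small volume. Theorem 8 places no restriction on the volume and matches the upper bound up to a constant.

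For hypergraphs, the nonlinear Laplacian [5] gives both a heat equation [10] and a PPR [12, 19]. The latter can be approximated in almost-linear time [22]. Related local diffusions are studied in [8, 14].

## 3 Preliminaries

Logarithms are natural unless a base is shown. We write $c>0$ for a sufficiently small absolute constant. Asymptotic notation hides only absolute constants.

### 3.1 Hypergraphs

Let $H=(V,E,w)$ be a connected weighted hypergraph whose hyperedges have at least two vertices. A graph is the case in which they have exactly two. Let $d_v=\sum_{e\ni v}w(e)$, let $D=\mathrm{diag}(d_v)$, and let $\mathrm{vol}(S)=\sum_{v\in S}d_v$. We write $\mathrm{cut}(S)$ for the weight of the hyperedges that meet both $S$ and $V\setminus S$, and set

$$
\phi_H(S)=\frac{\mathrm{cut}(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}},\qquad \phi_H=\min_{\emptyset\ne S\ne V}\phi_H(S).
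$$

The distribution $\pi_S$ gives mass $d_v/\mathrm{vol}(S)$ to each $v\in S$, and $\chi_v=\pi_{\{v\}}$. For $x\in\mathbb R^V$, let $x_e^+$ and $x_e^-$ be the maximum and minimum of $x$ on $e$. We define

$$
\|x\|^2=\sum_v d_vx(v)^2,\qquad \mathcal E(x)=\sum_e w(e)(x_e^+-x_e^-)^2 .
$$

### 3.2 Personalized PageRank

The Laplacian $L_H(x)$ is the set of vectors $\sum_e w(e)(x_e^+-x_e^-)b_e$. Here each $b_e$ is a convex combination of vectors $\chi_u-\chi_v$ with $u,v\in e$, $x(u)=x_e^+$, and $x(v)=x_e^-$.

For a teleportation parameter $\alpha\in(0,1)$, we always write $\gamma=2\alpha/(1-\alpha)$. The PPR $\mathrm{pr}_\alpha(s)$ is the vector $p$ satisfying

$$
\gamma(s-p)\in L_H(D^{-1}p). \tag{2}
$$

It exists, is unique, and is a distribution whenever $s$ is [19, Theorem 1]. On a graph with random-walk normalized Laplacian $\mathcal L$, it equals $(I+\mathcal L/\gamma)^{-1}s$.

### 3.3 Sweep cuts

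Given $p\in\mathbb R^V$, we sort the vertices by decreasing $p(v)/d_v$, breaking ties by a numbering that is part of the input. A *sweep cut* of $p$ is a nonempty proper prefix of this order. Under any numbering, every nontrivial threshold set $\{v:p(v)/d_v>\tau\}$ is a sweep cut. Our upper bounds need only these sets.

## 4 Iterated PageRank

### 4.1 Basic properties

The *iterated PPR* of a distribution $s$ is the sequence

$$
p_0=s,\qquad p_i=\mathrm{pr}_\alpha(p_{i-1})\quad(i\ge1).
$$

Our lower bounds apply to a larger class of vectors. On a graph, a *diffusion from $v$* is a vector $\mathbb E[e^{-T\mathcal L}\chi_v]$, where $T>0$ is a random time. Equivalently, it is the law of the continuous-time random walk from $v$, stopped at an independent time $T$. The diffusion has *order $j$* if $T$ has a density $f$ such that $f(t)/t^{j-1}$ is nonincreasing. This property is preserved by convex combinations and by rescaling time.

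**Proposition 1.** *On a graph, applying between $1$ and $j$ PPR operators to $\chi_v$, with arbitrary parameters, gives a diffusion of order $j$.*

*Proof.* We have $(I+\mathcal L/\gamma)^{-1}=\int_0^\infty\gamma e^{-\gamma t}e^{-t\mathcal L}dt$. After $i$ rounds, $T$ is therefore a sum of independent exponential variables with rates $\gamma_1,\dots,\gamma_i$. Its density is proportional to $t^{i-1}\int\exp(-t\sum_l\gamma_lu_l)\,du$, where $u$ ranges over the probability simplex. The integral is nonincreasing in $t$, and $i\le j$. ∎

### 4.2 Diffusion on a subdivided expander

Lubotzky, Phillips, and Sarnak [16] constructed connected 6-regular graphs $Z$ on $N$ vertices with second adjacency eigenvalue at most $2\sqrt5$ and girth at least $\frac23\log_5N$. The eigenvalue bound gives $\phi_Z\ge1/8$. Such an $N$ exists within a constant factor of every large number. We take $N$ sufficiently large and set

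$$
R=\lfloor\tfrac12\log_6N\rfloor,\qquad r=\lfloor R/700\rfloor,\qquad t_0=80r,\qquad \mu_i=5^{r+i}/N\quad(0\le i\le r).
$$

Thus $r=\Theta(\log N)$ and $\mu_r\le N^{-1/2}$.

For an integer $2\le L\le e^r$, let $X$ be obtained from $Z$ by replacing each edge with a path of $L$ edges. Let $\xi_t$ be the random walk on $X$ with jump rate $L^2$, started at a vertex $a_0$. Let $\pi$ be its stationary distribution, and put $h_t(a)=\Pr[\xi_t=a]/\pi(a)$.

The next lemma is proved in Appendix A. The set $A$ consists of vertices far from $a_0$, and the sets $U_i$ are shells around $a_0$.

**Lemma 2.** *We have $\phi_X\ge1/(18L)$. For every $a_0$, there are sets $A,U_0,\dots,U_r\subseteq V(X)\setminus\{a_0\}$ with the following properties.*

1. *$|h_t(a)-1|\le3N^2e^{-t/648}$ for all $a$ and $t$.*
2. *$\pi(A)\ge7/8$, and $\Pr[\xi_t\in A]\le L^2t\,e^{3t-R+1}$ for all $t$.*
3. *$\pi(U_i)\ge\mu_i/2$, and $\int_{r/6}^{t_0}h_t(a)\,dt\ge1/(100\mu_i)$ for all $a\in U_i$.*
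4. *$\Pr[\xi_t\in A]\le te^{-r}h_t(a)/N$ for all $a\in U_i$ and $t\le t_0$.*

## 5 Iterated PageRank and Conductance

The following lemma turns excess mass on a set into a sparse sweep cut. It holds for all hypergraphs and is proved in Appendix B.

**Lemma 3.** *Let $p_1,\dots,p_j$ be the iterated PPR of a distribution $s$ on a hypergraph. Let $S\subseteq V$ and $K\ge2$ satisfy $s(v)/d_v\le K/\mathrm{vol}(S)$ for all $v$, and let $\delta>0$. Assume one of the following.*

- *(a) $p_j(S)-\mathrm{vol}(S)/\nu\ge\delta$ for some $0<\nu\le\mathrm{vol}(V)/2$.*
- *(b) $p_j(S)-\pi_V(S)\ge\delta$.*

*Then one of $p_1,\dots,p_j$ has a sweep cut of conductance at most*

$$
\sqrt{17\,\gamma\,\delta^{-2/j}\max\{1,(\log K)/j\}} .
$$

*In case (a), this sweep cut has volume at most $\nu$.*

Iteration divides the logarithm by $j$, and it lets the excess $\delta$ be as small as $e^{-O(j)}$. With $j=\lceil\log K\rceil$ and $\delta\ge1/K$, the bound is $O(\sqrt\gamma)$.

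## 6 Local Clustering

In local clustering, we are given a seed in an unknown cluster $C$, and we look for a sparse cut of volume at most $M\,\mathrm{vol}(C)$. We prove the following two results.

**Theorem 4.** *Let $C$ be a set of at most $k$ vertices in a weighted graph $G$, with $\phi_G(C)\le\phi$. Let $M\ge2$ satisfy $M\,\mathrm{vol}(C)\le\mathrm{vol}(V)/2$, let $j\ge1$, and set $\gamma=16\phi$. Then, for a set of seeds $v$ of $\pi_C$-measure at least $1/2$, one of the first $j$ iterated PPR vectors of $\chi_v$ has a sweep cut of volume at most $M\,\mathrm{vol}(C)$ and conductance*

$$
O\left(\sqrt{\phi\left(1+\frac{\log k}{\min\{j,\log M\}}\right)}\right).
$$

**Theorem 5.** *Let $k$ be sufficiently large, $2\le M\le k^c$, and $k^{-c}\le\phi\le1$. There are a weighted graph and a set $C$ as in Theorem 4 with the following property. For every diffusion from every $v\in C$, every sweep cut of volume at most $M\,\mathrm{vol}(C)$ has conductance $\Omega(\min\{1,\sqrt{\phi\log k/\log M}\})$.*

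### 6.1 Leak of iterated PageRank

We need a multiplicative bound on the mass that stays in $C$. Oveis Gharan and Trevisan [17] proved such a bound for random walks of fixed length.

**Lemma 6.** *In the setting of Theorem 4, we have $p_j(C)\ge e^{-j/4}$ for a set of seeds of $\pi_C$-measure at least $3/4$.*

*Proof.* For $u\in C$, let $\lambda(u)$ be the fraction of $d_u$ that leaves $C$. Let $\eta_t$ be the rate-one walk on $C$ in which jumps out of $C$ are suppressed. The distribution $\pi_C$ is stationary for this walk.

The time $T$ that defines $p_j$ has mean $j/\gamma$. The mass $p_j(C)$ is at least the probability that the original walk stays in $C$ until time $T$. By Jensen's inequality,

$$
p_j(C)\ge\mathbb E_v\exp\Big(-\int_0^T\lambda(\eta_t)dt\Big)\ge\exp\Big(-\mathbb E_v\int_0^T\lambda(\eta_t)dt\Big).
$$

Averaged over $v\sim\pi_C$, the last expectation equals $\phi_G(C)j/\gamma\le j/16$. The claim follows from Markov's inequality. ∎

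### 6.2 Proof of Theorem 4

By using fewer rounds, we may assume $j\le\log_2M$. The vertices with $\pi_C(v)<1/(4k)$ have measure at most $1/4$. Hence seeds of total measure at least $1/2$ satisfy both $\pi_C(v)\ge1/(4k)$ and the bound of Lemma 6. For these seeds,

$$
p_j(C)-1/M\ge e^{-j/4}-2^{-j}\ge4^{-j},
$$

because $e^{-1/4}\ge\frac12+\frac14$. Now apply Lemma 3(a) with $S=C$, $\nu=M\,\mathrm{vol}(C)$, $K=4k$, and $\delta=4^{-j}$. ∎

### 6.3 Proof of Theorem 5

Choose $N\in[k^{1/4},k^{1/3}]$ in Section 4.2, and set

$$
\theta=\frac{12\log(20M)}R,\qquad L=\max\{2,\lceil\sqrt{2\theta/\phi}\rceil\}.
$$

For small $c$, we have $L,M\le e^r$ and $\theta\le1$.

Let $C$ be a copy of $X$ with all edge weights $L^2$. Add two cliques $C_1,C_2$, each on $k$ vertices. Join each $a\in C$ to each clique with total weight $\theta\deg_X(a)$, spread evenly over that clique. Choose uniform weights inside each clique so that

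$$
\mathrm{vol}(C_1)=2M\,\mathrm{vol}(C),\qquad \mathrm{vol}(C_2)=16M\,\mathrm{vol}(C).
$$

Then $|C|\le k$, and $C$ has conductance at most $2\theta/L^2\le\phi$.

Run the walk from $a_0\in C$ at rate $L^2+2\theta$, and multiply the probability of each vertex $v$ by $\mathrm{vol}(C)/d_v$. By symmetry, the result is a constant $x_i(t)$ on $C_i$. At $a\in C$, it equals $e^{-2\theta t}h_t(a)+x_0(t)$, where $x_0$ accounts for the walks that have left $C$ and returned. The functions $x_0,x_1,x_2$ vanish at time $0$ and satisfy

$$
x_0'=\theta(x_1+x_2-2x_0),\quad x_1'=\frac{\theta(x_0+e^{-2\theta t}-x_1)}{2M},\quad x_2'=\frac{\theta(x_0+e^{-2\theta t}-x_2)}{16M}.
$$

Therefore $y=x_1-x_0$ and $z=x_0-x_2$ satisfy

$$
\frac{y'}\theta=-\Big(1+\frac1{2M}\Big)y+z+\frac{e^{-2\theta t}}{2M},\qquad
\frac{z'}\theta=y-\Big(1+\frac1{16M}\Big)z-\frac{e^{-2\theta t}}{16M}.
$$

Put $g=e^{-3\theta t/2}-e^{-2\theta t}$, so that $g'/\theta=-\frac32g+\frac12e^{-2\theta t}$. Since $M\ge2$, the pair $(g/(2M),-g/(8M))$ satisfies both equations with "$\le$" in place of "$=$". The off-diagonal coefficients of the system are nonnegative, so the comparison principle gives $y\ge g/(2M)$. We obtain

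$$
y(t)\ge e^{-2\theta t}\,\frac{e^{\theta t/2}-1}{2M}\ge8e^{-2\theta t}\Pr[\xi_t\in A]. \tag{3}
$$

For $t\ge R/6$, the second inequality holds because $e^{\theta t/2}\ge20M$. For $t\le R/6$, it follows from Lemma 2(2) and $\theta/(4M)\ge8L^2e^{1-R/2}$.

Now average (3) over the stopping time $T$. By Markov's inequality, the vertices $a\in A$ with $\mathbb E[e^{-2\theta T}h_T(a)]\ge\mathbb E[y(T)]$ have $\pi$-measure at most $1/8$. Hence at least $3/4$ of the volume of $C$ comes after all of $C_1$ in the sweep.

A sweep cut $S$ of volume at most $M\,\mathrm{vol}(C)$ contains at most half of each clique. It therefore contains at most a quarter of the volume of $C$. Within each of $C,C_1,C_2$, internal edges carry at least half of every degree. Thus

$$
\mathrm{cut}(S)\ge\frac{\mathrm{vol}(S\cap C)}{36L}+\frac{\mathrm{vol}(S\setminus C)}4\ge\frac{\mathrm{vol}(S)}{36L}.
$$

The theorem follows from the choice of $L$. ∎

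## 7 Global Clustering

In global clustering, we may try every seed and return a sweep cut of any volume. We prove the following matching bounds.

**Theorem 7.** *Let $G$ be a weighted graph on $n$ vertices, let $j\ge1$, and let $2\phi_G\le\gamma\le4\phi_G$. For some seed, one of the first $j$ iterated PPR vectors has a sweep cut of conductance $O(\sqrt{\phi_G(1+(\log n)/j)})$.*

**Theorem 8.** *Let $n$ be sufficiently large, $1\le j\le c\log n$, and $n^{-c}\le\phi\le1$. There is a simple unweighted graph on at most $n$ vertices with the following properties.*

1. *Every vertex lies in a set of conductance at most $\phi$ and volume at most $n^{-1/12}\mathrm{vol}(V)$.*
2. *Every sweep cut of every diffusion of order $j$, from every vertex, has conductance $\Omega(\min\{1,\sqrt{\phi\log n/j}\})$.*

### 7.1 Proof of Theorem 7

Let $C$ attain $\phi_G$ with $\pi_V(C)\le1/2$, and let $g=\mathbf 1_C-\pi_V(C)$. Then $\|g\|^2\ge\mathrm{vol}(C)/2$ and $\mathcal E(g)/\|g\|^2\le2\phi_G\le\gamma$. Expand $g$ in eigenvectors and apply Jensen's inequality to the convex function $\lambda\mapsto(1+\lambda/\gamma)^{-j}$. This gives

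$$
\mathbb E_{v\sim\pi_C}[p_j(C)-\pi_V(C)]=\frac{g^\top(I+\mathcal L/\gamma)^{-j}Dg}{\mathrm{vol}(C)}\ge2^{-j-1}.
$$

Seeds with $\pi_C(v)<2^{-j-2}/n$ contribute at most $2^{-j-2}$ to this average. So some other seed has $p_j(C)-\pi_V(C)\ge2^{-j-2}$. Apply Lemma 3(b) with $K=2^{j+2}n$ and $\delta=2^{-j-2}$. ∎

### 7.2 Construction for Theorem 8

Choose $N\in[n^{1/6},n^{1/5}]$ in Section 4.2, and set

$$
\theta=6j/r,\qquad L=\max\{2,\lceil\sqrt{\theta/\phi}\rceil\}.
$$

For small $c$, we have $L\le e^r$, and $j/r$ is below any prescribed constant.

**A hierarchical walk.** Let $Y=\{1,\dots,5\}^\ell$ with $\ell=\lceil\log_5N\rceil-r$. Then $\ell>r$ and $|Y|\le N$. Consider the following moves on $Y$.

- For each $1\le i\le r$, at rate $1/(it_0)$, resample the first $i$ coordinates uniformly.
- At rate $\theta$, resample all coordinates uniformly.

For $b\ne b'$, let $Q(b,b')$ be the resulting jump rate. It is symmetric, and $\kappa=\sum_{b'\ne b}Q(b,b')\le1/2$ does not depend on $b$.

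**The graph.** Let $m=L^2t_0\,|Y|\,\mathrm{lcm}(1,\dots,r)$. Then $m\le N^2$, and every $mQ(b,b')/L^2$ is an integer. The graph $G$ has vertex set $V(X)\times Y\times\{1,\dots,m\}$ and two kinds of edges.

- For each edge $aa'$ of $X$ and each $b$, join the classes $(a,b,\cdot)$ and $(a',b,\cdot)$ completely.
- For each $a$ and each $b\ne b'$, join $(a,b,\cdot)$ and $(a,b',\cdot)$ by a regular bipartite graph of degree $m\deg_X(a)Q(b,b')/L^2$, which is at most $m$.

The third coordinate serves only to make $G$ simple and unweighted. There are at most $N^5\le n$ vertices, and we number them lexicographically.

The degree of $(a,b,z)$ is $m\deg_X(a)(L^2+\kappa)/L^2$. If the walk on $G$ runs at rate $L^2+\kappa$, then its first two coordinates are independent copies of $\xi_t$ and the walk on $Y$. Once the first coordinate has moved, the third is uniform given the other two.

**The clusters.** Fix a seed $(a_0,b_0,z_0)$. For $0\le i\le r$, let $B_i$ consist of the points of $Y$ that agree with $b_0$ outside the first $i$ coordinates. Put $B_{-1}=\emptyset$. Then

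$$
\mu_i/5\le|B_i|/|Y|\le\mu_i .
$$

The walk leaves the set $\{(a,b,z):b\in B_r\}$ at rate at most $\theta$. This set therefore has conductance at most $\theta/L^2\le\phi$. It contains the seed, and its share of the volume is at most $\mu_r\le n^{-1/12}$. This proves the first assertion of Theorem 8.

### 7.3 Hiding the clusters

Let $g_t(b)$ be $|Y|$ times the probability that the walk on $Y$ is at $b$ at time $t$. Put $u=t/t_0$, $y_i=\exp(-\sum_{l=i+1}^r1/l)$, and $y_{-1}=0$. With probability $e^{-\theta t}y_i^u$, no coordinate beyond the $i$-th has been resampled by time $t$. Conditioning on the longest resampled prefix gives

$$
g_t(b)=1-e^{-\theta t}+\bar g_t(b),\qquad
\bar g_t(b)=e^{-\theta t}\sum_{i:\,b\in B_i}(y_i^u-y_{i-1}^u)\frac{|Y|}{|B_i|}.
$$

We have $y_i\le(i+1)/(r+1)$, and $y_i-y_{i-1}\le y_i/i$ for $i\ge1$. So all increments $y_i-y_{i-1}$ are at most $2/r$, and $y_i^u-y_{i-1}^u\le2u/r$ when $u\ge1$. Summing a geometric series and using $\theta t=480ju$, we get

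$$
\bar g_t(b)\le\frac{13\,u\,e^{-480ju}}{r\mu_i}\qquad(t\ge t_0,\ b\in B_i\setminus B_{i-1}). \tag{4}
$$

The factor $1/r$ in (4) is what the hierarchy is designed to provide.

Fix a diffusion of order $j$, and let $f$ be its time density at the rate chosen above. For $a\ne a_0$, its degree-normalized value at $(a,b,z)$ is a fixed positive multiple of

$$
F(a,b)=\int_0^\infty f(t)h_t(a)g_t(b)\,dt .
$$

Define $F_0(a)=\int_0^\infty f(t)(1-e^{-\theta t})h_t(a)\,dt$. Then

$$
F(a,b)\ge F_0(a),\quad\text{with equality if }b\notin B_r. \tag{5}
$$

We next show that the shell $U_i$ enters the sweep before most of the vertices lying over $B_i\setminus B_{i-1}$.

**Lemma 9.** *Let $0\le i\le r$ and $b\in B_i\setminus B_{i-1}$. The vertices $a\in A$ with $F(a,b)<\min_{U_i}F_0$ have $\pi$-measure at least $3/4$.*

*Proof.* Let $a'$ minimize $F_0$ on $U_i$. Put $\varepsilon_t=\min\{1,3N^2e^{-t/648}\}$ and

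$$
I=\int_0^{t_0}f(t)(1-e^{-\theta t})h_t(a')\,dt,\qquad
J=\int_{t_0}^\infty f(t)(1-e^{-\theta t})\,dt,\qquad
\Delta=\int_{t_0}^\infty f(t)\varepsilon_t\,dt .
$$

We have $I>0$, since $f$ is positive near $0$. By Lemma 2(1),

$$
F_0(a')\ge I+J-\Delta. \tag{6}
$$

The order condition says that $f(t)\ge f(t_0)u^{j-1}$ for $t\le t_0$, and that $f(t)\le f(t_0)u^{j-1}$ for $t\ge t_0$. On $[r/6,t_0]$ we have $u\ge1/480$ and $1-e^{-\theta t}\ge1/2$. So Lemma 2(3) gives

$$
f(t_0)/\mu_i\le200\cdot480^jI\le e^{12j}I. \tag{7}
$$

Since $\log N=O(r)$, there is an absolute constant $u_0$ such that

$$
\varepsilon_t\le\min\{1,e^{-(u-u_0)r/9}\}\le e^{-2j(u-u_0)},
$$

where we used $j\le r/18$. Together with $u^{j-1}\le e^{ju}$ and (7), this yields

$$
\Delta\le f(t_0)t_0e^{2u_0j}\le N^{-1/2}t_0e^{(2u_0+12)j}I\le I/50 \tag{8}
$$

for small $c$ and large $N$.

Next, $F(a,b)\le J+W_1(a)+W_2(a)+W_3(a)$, where

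$$
W_1=\int_0^{t_0}f(t)h_tg_t(b)\,dt,\qquad W_2=\int_{t_0}^\infty f(t)(h_t-1)_+\,dt,\qquad W_3=\int_{t_0}^\infty f(t)h_t\bar g_t(b)\,dt .
$$

We bound the mean of each of these nonnegative functions on $A$.

For $W_1$, we use $g_t\le N$, Lemma 2(4), and the inequality $t\le2t_0(1-e^{-\theta t})$ on $[0,t_0]$:

$$
\mathbb E_\pi[\mathbf 1_AW_1]\le e^{-r}\int_0^{t_0}f(t)\,t\,h_t(a')\,dt\le2t_0e^{-r}I\le I/50 .
$$

For $W_2$, we have $\mathbb E_\pi(h_t-1)_+\le\varepsilon_t$, so $\mathbb E_\pi W_2\le\Delta\le I/50$.

For $W_3$, we use $\mathbb E_\pi h_t=1$, (4), and (7):

$$
\mathbb E_\pi W_3\le\frac{13t_0f(t_0)}{r\mu_i}\int_1^\infty u^je^{-480ju}\,du\le1040\,e^{12j-480j}I\le I/50 .
$$

By Markov's inequality, the vertices of $A$ with $W_1+W_2+W_3\ge I/2$ have measure at most $6/50<1/8$. By (6) and (8), every other vertex of $A$ satisfies $F(a,b)<J+I/2<F_0(a')$. Since $\pi(A)\ge7/8$, the lemma follows. ∎

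### 7.4 Proof of Theorem 8

It remains to prove the second assertion. Let $S$ be a sweep cut. The *fiber* of $b\in Y$ is the set of vertices with second coordinate $b$. Let $s_b$ be the fraction of its volume that lies in $S$. We first show that, for uniformly random $b$,

$$
\frac{\mathrm{cut}(S)}{\mathrm{vol}(V)}\ge\frac1{144L}\,\mathbb E_b\min\{s_b,1-s_b\}. \tag{9}
$$

Fix $b$, choose a uniform $z_a$ independently for each $a$, and let $S'=\{a:(a,b,z_a)\in S\}$. The number of cut edges inside the fiber is $m^2\,\mathbb E[\mathrm{cut}_X(S')]$. The variable $\pi(S')$ has mean $s_b$ and variance at most $\max_a\pi(a)\cdot s_b(1-s_b)$. Hence

$$
\mathbb E[\pi(S')(1-\pi(S'))]\ge\tfrac14\min\{s_b,1-s_b\}.
$$

Since $\phi_X\ge1/(18L)$, and edges inside fibers carry at least half of every degree, (9) follows.

Call $b$ *heavy* if $s_b>1/2$. If no $b$ is heavy, then (9) gives $\phi_G(S)\ge1/(144L)$. Otherwise, there are two cases.

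*Case 1: every heavy $b$ lies in $B_r$.* Let $i$ be the least index such that $B_i$ contains all heavy points, and take a heavy $b\in B_i\setminus B_{i-1}$. By Lemma 9, the set $S$ contains a vertex $(a,b,z)$ with $a\in A$ and $F(a,b)<\min_{U_i}F_0$. By (5), it then contains every vertex whose first coordinate is in $U_i$. So the part of $S$ in fibers that are not heavy has volume fraction

$$
\lambda\ge\pi(U_i)(1-\mu_i)\ge\mu_i/4 .
$$

The heavy fibers have volume fraction at most $\mu_i\le4\lambda$. Thus $\mathrm{vol}(S)\le5\lambda\,\mathrm{vol}(V)$, and (9) gives $\phi_G(S)\ge1/(720L)$.

*Case 2: some $b\notin B_r$ is heavy.* Among the vertices of $S$ in this fiber with first coordinate other than $a_0$, let $(a,b,z)$ be the last in the sweep. Suppose that $a'\notin\{a,a_0\}$ also occurs as a first coordinate of $S$ in this fiber. By (5) and the lexicographic numbering, every vertex with first coordinate $a'$ precedes $(a,b,z)$, and so lies in $S$.

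Hence $s_{b'}\ge\frac12-2\max_a\pi(a)\ge\frac14$ for every $b'$. It follows that $\min\{s_{b'},1-s_{b'}\}\ge(1-s_{b'})/3$, and (9) gives $\phi_G(S)\ge1/(432L)$.

In all cases, $\phi_G(S)\ge1/(720L)=\Omega(\min\{1,\sqrt{\phi\log n/j}\})$. ∎

The same bound holds for the degenerate parameter $\alpha=1$, for which the PPR is $\chi_v$. In that case the numbers $s_b$ differ by at most $2\max_a\pi(a)$, and (9) applies directly.

### 7.5 Consequences

Let $\Psi(k,\phi,M,j)$ be the best conductance bound that can replace the one in Theorem 4 when $\alpha$ may be chosen freely for each seed.

**Corollary 10.** *For large $k$, $2\le M\le k^c$, $k^{-c}\le\phi\le1$, and every $j\ge1$, the order of $\Psi(k,\phi,M,j)$ is given by (1).*

*Proof.* The upper bound is Theorem 4. By Proposition 1, the lower bound follows from Theorem 5 if $j\ge\log M$, and from Theorem 8 with $n=k$ otherwise. ∎

**PageRank and the heat kernel.** In any connected graph, some seed has a nonzero projection onto the second eigenspace. For large $t$, the threshold sets of this projection are sweep cuts of $e^{-t\mathcal L}\chi_v$. So the heat kernel always attains $O(\sqrt{\phi_G})$. By Theorem 8, this is false for PPR and for every convex combination of PPR vectors from one seed.

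**The guarantee in [19].** Take $j=1$ and $\phi=1/\log n$ in Theorem 8. The global algorithm of [19] then returns a set of conductance $\Omega(1)$, whereas [19, Theorem 9] asserts $O(1/\sqrt{\log n})$. Together with Lemma 6, the same graph contradicts [19, Lemma 4].

The gap lies in Appendix B of [19], where the weights are scaled down to make $\log\mathrm{vol}(V)$ constant. The mixing estimate used there starts from $p(S)-\pi_V(S)\le\sqrt{\mathrm{vol}(S)}$. This holds when all degrees are at least one, but it does not survive the scaling.

## 8 Conclusion

We have determined the worst-case conductance of PPR sweep cuts on graphs, as a function of the number of rounds and the permitted volume. A single round loses a factor of order $\sqrt{\log n}$ against Cheeger's inequality, however the seed and the parameter are chosen.

The lower bounds apply to hypergraph algorithms because graphs are hypergraphs, and Lemma 3 holds for every rank. Theorems 4 and 7 use linearity to control the leak from a single seed, and we claim them only for graphs. The graphs in Theorem 8 have large degrees, and we do not know whether the same bound holds with bounded degree.

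## Appendix A: Proof of Lemma 2

Here a *path* always means one of the paths that replace the edges of $Z$. Note that $\mathrm{vol}(X)=6NL$.

### A.1 Conductance and mixing

Let $S\subseteq V(X)$ and $S_Z=S\cap V(Z)$. By taking complements, assume $|S_Z|\le N/2$. Since $\phi_Z\ge1/8$, at most $6|S_Z|\le8\,\mathrm{cut}(S)$ paths meet $S_Z$. Every other path that meets $S$ contains a cut edge. Each path contributes at most $2L$ to $\mathrm{vol}(S)$, so $\mathrm{vol}(S)\le18L\,\mathrm{cut}(S)$. Thus $\phi_X\ge1/(18L)$.

By Cheeger's inequality, the spectral gap of $\xi_t$ is at least $L^2\phi_X^2/2\ge1/648$. Hence $|h_t(a)-1|\le e^{-t/648}/\min\pi$, which gives property 1.

### A.2 The embedded walk

Let $T_0$ be the first time at which $\xi_t\in V(Z)$. Let $T_{l+1}$ be the first time after $T_l$ at which the walk is at a vertex of $Z$ other than $\xi_{T_l}$. Then $z_l=\xi_{T_l}$ is a simple random walk on $Z$.

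By the symmetry of the six paths at a vertex, the increments $\sigma_l=T_l-T_{l-1}$, $l\ge1$, are independent of each other and of $(T_0,z_0,z_1,\dots)$. Each is distributed as the exit time from $(-L,L)$ of a rate-$L^2$ walk on $\mathbb Z$ started at $0$. In particular, $\mathbb E\sigma_l=1$. Also $\mathbb ET_0\le1$.

The exponential martingale of that walk gives

$$
\mathbb E\exp\big(-L^2(\cosh(2/L)-1)\sigma_l\big)=1/\cosh2 .
$$

Since $L^2(\cosh(2/L)-1)\le3$, we get $\mathbb Ee^{-3\sigma_l}\le e^{-1}$. Therefore

$$
\Pr[\sigma_1+\dots+\sigma_l\le t]\le e^{3t-l},\qquad \Pr[\sigma_1\le t]\le L^2t, \tag{10}
$$

where the second bound holds because at least one jump is needed.

Call a vertex *central* if its position $l$ on its path lies in $[L/4,3L/4]$. Each path has at least $L/3$ central vertices, each of $\pi$-measure $1/(3NL)$. Kill the walk at the ends of the path, and keep only the first term of the spectral expansion of the return probability. For a central vertex $a$, this gives

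$$
\Pr[\xi_{t+s}=a\mid\xi_t=a]\ge\frac2L\sin^2\Big(\frac{\pi l}L\Big)e^{-sL^2(1-\cos(\pi/L))}\ge\frac{e^{-5s}}L. \tag{11}
$$

### A.3 The sets $A$ and $U_i$

The vertex $z_0$ takes at most two values, and they are adjacent in $Z$. Choose $o$ with $\Pr[z_0=o]\ge1/2$.

*Property 2.* Remove from $X$ all paths that have an endpoint within $Z$-distance $R$ of $o$, and let $A$ be the set of remaining vertices. Only $O(6^R)=O(\sqrt N)$ paths are removed, so $\pi(A)\ge7/8$. The walk cannot enter $A$ before time $T_R$. By (10),

$$
\Pr[\xi_t\in A]\le\Pr[T_R\le t]\le L^2t\,e^{3t-(R-1)} .
$$

*Property 3.* By the girth bound, the ball of radius $2r+1$ around $o$ in $Z$ is a tree. Let $U_i$ consist of the central vertices on the $6\cdot5^{r+i}$ paths between depths $r+i$ and $r+i+1$. Then $\pi(U_i)\ge\frac23\mu_i$.

By (10) and Markov's inequality, each of the events $T_r<r/6$ and $T_{8r}>72r$ has probability at most $1/8$. So, with probability at least $1/4$, neither occurs and $z_0=o$. Conditioned on this, $(z_l)$ is still a simple random walk from $o$.

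Its depth has drift at least $2/3$, so it reaches depth $r+i+1$ in at most $4r$ expected steps. With probability at least $1/2$, it does so within $8r$ steps, and it always needs more than $r$ steps. The last edge it crosses is uniform among the $6\cdot5^{r+i}$ candidates, independently of the number of steps.

Thus each $a\in U_i$ is visited during $[r/6,72r]$ with probability at least $1/(48\cdot5^{r+i})$. By (11), the expected time spent at $a$ in the following unit interval is at least $1/(6L)$. Therefore

$$
\int_{r/6}^{t_0}h_t(a)\,dt\ge\frac{3NL}{6L\cdot48\cdot5^{r+i}}\ge\frac1{100\mu_i}.
$$

*Property 4.* Let $a\in U_i$, $t\le t_0$, and $P=\Pr[T_{2r+2}\le t]$. From either value of $z_0$, some walk of at most $2r+2$ steps in $Z$ crosses the path containing $a$. So $\xi$ visits $a$ by time $t$ with probability at least $6^{-2r-2}P$. By (11),

$$
h_t(a)\ge3N\,6^{-2r-2}e^{-5t_0}P\ge Ne^{-410r}P .
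$$

On the other hand, (10) gives

$$
\Pr[\xi_t\in A]\le P\cdot L^2t\cdot e^{3t_0-(R-2r-3)}\le P\,t\,e^{247r-R}.
$$

Since $R\ge700r$, these two bounds give property 4. ∎

## Appendix B: Proof of Lemma 3

### B.1 Setup

Put $\epsilon=\min\{1,j/\log K\}$, $q=1+\epsilon$, and $x_i=D^{-1}p_i$. We track the potential

$$
\Phi_i=\sum_vd_v|y_i(v)|^q .
$$

In case (a), we take $y_i=(x_i-1/\nu)_+$. In case (b), we take $y_i=x_i-c_i$, where the constant $c_i$ minimizes $\Phi_i$.

Let $\psi$ be the least conductance of a sweep cut of $p_1,\dots,p_j$, restricted in case (a) to volume at most $\nu$. Such a cut exists in case (a), namely the support of $y_j$.

Fix $1\le i\le j$, and define

$$
g=\mathrm{sgn}(y_i)|y_i|^\epsilon,\qquad u=\mathrm{sgn}(y_i)|y_i|^{q/2}.
$$

Then $\|u\|^2=\Phi_i$. In case (b), the optimality of $c_i$ gives $\sum_vd_vg(v)=0$.

### B.2 One round decreases the potential

By convexity and (2),

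$$
\Phi_{i-1}-\Phi_i\ge q\,g^\top(p_{i-1}-p_i)=\frac q\gamma\sum_ew(e)\big((x_i)_e^+-(x_i)_e^-\big)(g_e^+-g_e^-).
$$

In case (b), the term involving $c_{i-1}-c_i$ vanishes because $\sum_vd_vg(v)=0$. The equality holds because $g$ is a nondecreasing function of $x_i$.

We now use the Stroock–Varopoulos argument [20]. Regarded as functions of the value of $x_i$, the maps $u$ and $g$ satisfy $(u')^2=\frac{q^2}{4\epsilon}g'$ almost everywhere. By the Cauchy–Schwarz inequality,

$$
(u_e^+-u_e^-)^2\le\frac{q^2}{4\epsilon}\big((x_i)_e^+-(x_i)_e^-\big)(g_e^+-g_e^-).
$$

Since $q\le2$, we obtain

$$
\Phi_{i-1}-\Phi_i\ge\frac{2\epsilon}\gamma\,\mathcal E(u). \tag{12}
$$

Next we apply the usual Cheeger argument for hypergraphs [5]. Suppose that $f\ge0$ and that $\mathrm{cut}(\{f>\tau\})\ge\psi\,\mathrm{vol}(\{f>\tau\})$ for every $\tau\ge0$. Integrating over the level sets of $f^2$ gives

$$
\psi\|f\|^2\le\sum_ew(e)\big((f_e^+)^2-(f_e^-)^2\big)\le\sqrt{2\,\mathcal E(f)}\,\|f\|.
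$$

Hence $\mathcal E(f)\ge\psi^2\|f\|^2/2$. In case (a), this applies to $f=u$, whose support has volume at most $\nu$.

In case (b), let $m$ be a median of $u$ with respect to volume. Applying the bound to $(u-m)_+$ and $(m-u)_+$ gives $\mathcal E(u)\ge\psi^2\|u-m\|^2/2$.

To compare $\|u-m\|$ with $\|u\|$, assume by symmetry that $m\ge0$, and put $\eta=2\epsilon/q\le1$. Since $|g|=|u|^\eta$ and $\sum_vd_vg(v)=0$,

$$
\sum_{v:\,u(v)<0}d_v|u(v)|^\eta=\sum_{v:\,u(v)>0}d_vu(v)^\eta\ge m^\eta\,\mathrm{vol}(V)/2 .
$$

Wherever $u<0$, we have $(u-m)^2\ge m^{2-\eta}|u|^\eta$. So $\|u-m\|^2\ge m^2\,\mathrm{vol}(V)/2$, and hence $\|u\|\le(1+\sqrt2)\|u-m\|$.

In both cases, $\mathcal E(u)\ge\psi^2\Phi_i/12$. With (12), this gives

$$
\Phi_{i-1}\ge\Big(1+\frac{\epsilon\psi^2}{6\gamma}\Big)\Phi_i . \tag{13}
$$

### B.3 Comparing the first and last potentials

The assumption on $s$ gives

$$
\Phi_0\le\sum_vs(v)\,x_0(v)^\epsilon\le(K/\mathrm{vol}(S))^\epsilon .
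$$

Let $f=\mathbf 1_S$ in case (a), and let $f=\mathbf 1_S-\pi_V(S)$ in case (b). In both cases $\delta\le\sum_vd_vy_j(v)f(v)$. Since $|f|\le1$ and $q/\epsilon\ge2$, we have $\sum_vd_v|f(v)|^{q/\epsilon}\le\|f\|^2\le\mathrm{vol}(S)$. Hölder's inequality gives

$$
\delta^2\le\delta^q\le\mathrm{vol}(S)^\epsilon\,\Phi_j .
$$

Combining these bounds with (13) and $K^\epsilon\le e^j$, we obtain

$$
1+\frac{\epsilon\psi^2}{6\gamma}\le e\,\delta^{-2/j}.
$$

Since $6e<17$, the lemma follows. ∎
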